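# A direct proof of the large sample theorem for Kumaraswamy autoregressive moving average models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give an elementary proof that the conditional maximum likelihood estimator in the KARMA model of Bayer, Bayer and Pumi (2017) is strongly consistent and asymptotically normal. A change of variable turns the Kumaraswamy law into a location family. Consistency, with an almost sure rate, then follows from Markov's inequality on a finite net, and normality from one Taylor expansion. The published hypotheses need repair, because their compactness condition is never satisfied. We replace it by a weaker moment condition, and we make explicit the growth of the information and the parameter set.

*Keywords:* ARMA, Asymptotic normality, Hellinger distance, Kumaraswamy distribution, Strong consistency

## 1. Introduction

The distribution of Kumaraswamy (1980) is a two-parameter law on a bounded interval whose distribution function and median are explicit. Mitnik and Baek (2013) took the median as a parameter. Bayer et al. (2017), henceforth BBP, gave this median the dynamics of Benjamin et al. (2003) and Rocha and Cribari-Neto (2009), and called the result the KARMA model. Their Theorem 3.1 asserts that the conditional maximum likelihood estimator (CMLE) is strongly consistent and asymptotically normal.

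The proof in BBP is an outline. It rests on two series computations, on a closed form for the information matrix, on Hannan (1973), and on the theory of Andersen (1970), which concerns independent observations. Later work on related models adapts Fokianos and Kedem (2004). The closest result we know is that of Pumi et al. (2019), who obtain weak consistency and normality of a local maximizer for beta models with a compact design. Prass et al. (2022) note the lack of a general theory outside canonical exponential families. Zuniga Lastra and Alencar (2026) treat threshold models under assumptions placed directly on the score.

Our goal is a complete proof that needs much less. It uses no special functions, no ergodic theory and no uniform law of large numbers. Its only imported limit theorems are the strong law and the central limit theorem for martingales.

The statement itself requires care. BBP confine the regressors to a compact set, although these include an unbounded error term. Their theorem is therefore true as printed, but vacuously. The version proved here has content, and it differs in three ways:

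- Compactness is weakened to a moment bound.
- Positivity of the information is required after division by the sample size, as in Palm and Bayer (2017) and Pumi et al. (2019).
- The likelihood is maximized over an arbitrary compact set of invertible parameters containing the true one in its interior.

Section 3.3 shows that the last two conditions cannot simply be omitted.

The general methods are not new. Bounding a Hellinger distance by Markov's inequality and a union bound goes back at least to Barron and Cover (1991) and Zhang (2006). It is applied to dependent data by Agarwal et al. (2020), Ziemann (2024) and Shekhtman et al. (2025). Averaging with the true density is a device of Birgé and Massart (1993) and van de Geer (2000). Lemma 2 plays the role of the excitation condition of Lai and Wei (1982), and the normality step is Cramér's expansion. Our contribution is the two lemmas that make these methods work for KARMA models.

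Section 2 recalls the model, Section 3 states and discusses the theorem, Section 4 gives examples and Section 5 concludes. The lemmas and the proof occupy the Appendix.

## 2. The model

The endpoints of the support are known, so we rescale it to $(0,1)$. The Kumaraswamy law with median $\mu$ and shape $\varphi>0$ has distribution function $1-(1-y^\varphi)^{\log(0.5)/\log(1-\mu^\varphi)}$. Put
$$T_\varphi(y)=\log\{-\log(1-y^\varphi)\},\qquad T=T_1,$$
and index the law by $\nu=(\zeta,\varphi)$, where $\zeta=T(\mu)\in\mathbb R$. With $\varepsilon=\varepsilon(y;\nu)=T_\varphi(y)-T_\varphi(\mu)$, its distribution function and density are
$$F_\nu(y)=1-2^{-e^{\varepsilon}},\qquad f_\nu(y)=T_\varphi'(y)\,k(\varepsilon),\qquad k(x)=(\log 2)\,e^x2^{-e^x}.\tag{1}$$
On the scale $T_\varphi$, this is a location family with the fixed density $k$.

Let $g:(0,1)\to\mathbb R$ be a bijection such that $g$ and $g^{-1}$ are twice continuously differentiable, and let $G=T\circ g^{-1}$. Then $G'$ never vanishes. In the KARMA$(p,q)$ model, the law of $y_t$ given the past $\mathscr F_{t-1}$ is Kumaraswamy with shape $\varphi$ and median $\mu_t$, where
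$$\eta_t=g(\mu_t)=\alpha+x_t^\top\beta+\sum_{i=1}^p\phi_i\,[g(y_{t-i})-x_{t-i}^\top\beta]+\sum_{j=1}^q\theta_jr_{t-j},\qquad r_t=g(y_t)-\eta_t.\tag{2}$$
The covariates $x_t$ are non-random. The parameter is $\gamma=(\alpha,\beta,\phi,\theta,\varphi)\in\mathbb R^s$, and a superscript $\circ$ marks its true value.

Write $\phi(z)=1-\sum_i\phi_iz^i$ and $\theta(z)=1+\sum_j\theta_jz^j$, and let $B$ be the backshift operator. As in BBP, $\phi^\circ(z)$ and $\theta^\circ(z)$ have no common root. With $w_t=g(y_t)-x_t^\top\beta^\circ$, equation (2) reads
$$\phi^\circ(B)w_t=\alpha^\circ+\theta^\circ(B)r_t.\tag{3}$$

Let $\nu_t=(G(\eta_t),\varphi^\circ)$ and $\varepsilon_t=\varepsilon(y_t;\nu_t)$. By (1), $\varepsilon_t$ has density $k$ and is independent of $\mathscr F_{t-1}$, so the $\varepsilon_t$ are i.i.d. Both $\varepsilon_t$ and $e^{\varepsilon_t}$ have all moments, and $\mathbb E\,k(\varepsilon_t)^{-1/2}=\int\sqrt k<\infty$.

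Throughout, $m=\max(p,q)$, and unmarked sums run over $m<t\le n$. The letters $c$ and $C$ denote positive non-random constants. The symbols $O$ and $o$ hold almost surely, with constants that may be random.

## 3. Conditional likelihood inference

Let $\Gamma$ be a compact set with $\gamma^\circ$ in its interior, such that $\varphi>0$ and $\theta(z)\ne0$ for $|z|\le1$ at every point of $\Gamma$. For $t>m$, let $\eta_t(\gamma)$ be obtained by running (2) on the data with parameter $\gamma$. Put
$$\nu_t(\gamma)=(G(\eta_t(\gamma)),\varphi),\qquad \ell_t(\gamma)=\log f_{\nu_t(\gamma)}(y_t),\qquad L_n=\sum\ell_t .$$
The CMLE $\widehat\gamma_n$ is any measurable maximizer of $L_n$ on $\Gamma$.

The recursion needs starting errors for $t\le m$. In our notation these are the true ones, so that $\eta_t(\gamma^\circ)=\eta_t$. The theorem also covers the usual practice of setting them to zero.

### 3.1. Conditional score vector

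Let $e_t(\gamma)=\eta_t(\gamma)-\eta_t$ for $t>m$, and $e_t(\gamma)=0$ otherwise. Subtracting the recursions for $\gamma$ and $\gamma^\circ$ gives, for $t>m$,
$$\theta(B)e_t(\gamma)=\Xi_t(\gamma-\gamma^\circ,\phi),\qquad \Xi_t(d,\phi)=d_\alpha+\phi(B)x_t^\top d_\beta+d_\phi(B)w_t+d_\theta(B)r_t .\tag{4}$$
Here $d\in\mathbb R^s$ is partitioned like $\gamma$, and $d_\phi(z)=\sum_{i=1}^p d_{\phi_i}z^i$, $d_\theta(z)=\sum_{j=1}^q d_{\theta_j}z^j$. Both $\eta_t$ and $\Xi_t$ are linear in the design vector
$$Z_t=\big(1,x_t^\top,\dots,x_{t-p}^\top,g(y_{t-1}),\dots,g(y_{t-p}),r_{t-1},\dots,r_{t-q}\big)^\top .$$

By Cauchy's formula, there is $\rho<1$ such that the $j$th Taylor coefficient of $1/\theta(z)$, and its first three derivatives in $\theta$, are at most $C\rho^j$ on a neighborhood of $\Gamma$. Solving (4), we find that on $\Gamma$
$$\eta_t(\cdot),\ \nabla\eta_t,\ \nabla^2\eta_t\ \text{ are bounded by } CV_t \text{ and are } CV_t\text{-Lipschitz},\qquad V_t=\sum_{j=0}^{t-m-1}\rho^j|Z_{t-j}|\ge1.\tag{5}$$

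To account for the link, define
$$N_t=1+\sup\Big\{|G'(\eta)|+|G''(\eta)|:\ \min_\Gamma\eta_t(\gamma)-1\le\eta\le\max_\Gamma\eta_t(\gamma)+1\Big\},\qquad W_t=N_tV_t .$$
These quantities are $\mathscr F_{t-1}$-measurable, and on $\Gamma$
$$|\nu_t(\gamma)-\nu_t(\gamma')|\le CW_t|\gamma-\gamma'|,\qquad|\nabla\nu_t|\le CW_t,\qquad|\nabla^2\nu_t|\le CW_t^2.\tag{6}$$
Writing $\partial$ for the gradient in $\nu$, the score vector is $U_n=\nabla L_n=\sum\nabla\nu_t^\top\,\partial\log f_{\nu_t(\gamma)}(y_t)$.

### 3.2. Conditional information matrix

Let $\mathcal I(\nu)$ be the $2\times2$ Fisher information of (1). By Lemma 1(iii) in Appendix A, the $\nabla\ell_t(\gamma^\circ)$ are martingale differences, and their conditional covariances add up to
$$K_n=-\sum\mathbb E\big[\nabla^2\ell_t(\gamma^\circ)\mid\mathscr F_{t-1}\big]=\sum\nabla\nu_t(\gamma^\circ)^\top\,\mathcal I(\nu_t)\,\nabla\nu_t(\gamma^\circ).\tag{7}$$
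This is the conditional information matrix $K$ of BBP. Its entries will not be needed. We make two assumptions.

**(A1)** $\sum(|Z_t|^8+N_t^8)=O(n)$.

**(A2)** $K_n/n$ converges in probability to a non-random positive definite matrix $J$.

By (5), a bounded design implies (A1) for every link. By the Jensen and Cauchy–Schwarz inequalities, (A1) implies
$$\sum W_t^4=O(n),\qquad\text{and hence}\qquad\max_{t\le n}W_t=O(n^{1/4}).\tag{8}$$
The proof uses (A1) only through (8), so fourth moments suffice when $N_t$ is bounded.

**Theorem 3.1.** *Assume (A1) and (A2). Whether the likelihood is started from the true errors or from zero, $\widehat\gamma_n\to\gamma^\circ$ almost surely. More precisely, $|\widehat\gamma_n-\gamma^\circ|=O(\sqrt{\log n/n})$. Moreover,*
$$\sqrt n\,(\widehat\gamma_n-\gamma^\circ)\xrightarrow{\mathcal D}\mathcal N_s(0,J^{-1}),\qquad K_n^{1/2}(\widehat\gamma_n-\gamma^\circ)\xrightarrow{\mathcal D}\mathcal N_s(0,I).$$

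Appendix C contains the proof. The last limit is the precise form of the approximation $\mathcal N_s(\gamma,K^{-1})$ in BBP. Taking a small ball for $\Gamma$ gives the same conclusions for a root of $U_n=0$.

### 3.3. Discussion of the hypotheses

Nothing in this subsection is used in the proof.

*Compactness never holds.* The design vector of BBP has $r_{t-1}$ as a coordinate. Given $\mathscr F_{t-2}$, this variable has a positive density on all of $\mathbb R$. Hence the vector does not lie almost surely in any compact set, and the printed theorem holds vacuously.

*Positivity of $K_n$ for each $n$ is not enough.* Suppose the errors are dropped from the design vector when $q=0$. Take $p=q=0$ and one covariate, with $x_1=1$ and $x_t=0$ for $t\geq2$. The design is bounded, and both $\sum Z_tZ_t^\top$ and $K_n$ are positive definite for $n\ge2$. But changing $\beta$ changes only the law of $y_1$, so all values of $\beta$ give equivalent laws for the whole sequence. No estimator of $\beta$ is consistent.

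*The maximization must be restricted when $q\ge1$.* Start from zero errors, and take $\beta=0$, $\phi_1=\dots=\phi_p=0$ and $\theta(z)=1-\tau z$. The fitted errors satisfy $\tilde r_t=g(y_t)-\alpha+\tau\tilde r_{t-1}$. Let $\alpha$ be the mean of the $g(y_t)$ with weights $\tau^{n-t}$, so that $\tilde r_n=0$. Reading the recursion backwards shows that every $\tilde r_t\to0$ as $\tau\to\infty$. The log-likelihood then tends to $\sum\log\{T_\varphi'(y_t)k(0)\}$, and $T'_\varphi\ge\varphi$. Letting $\varphi\to\infty$ shows that the likelihood is unbounded for every sample.

*Invertibility at the true value is nearly forced.* Suppose that $\theta^\circ(z)=(1-\xi z)\bar\theta(z)$ with $|\xi|>1$. By (4), $\bar\theta(B)\,\partial\eta_t/\partial\alpha=(\xi^{t-m}-1)/(\xi-1)$. If $\sum|Z_t|=O(n)$, then for some random $M$ and all large $n$, the interval $[n/2,n]$ contains $q$ consecutive times with $|\eta_t|\le M$. At one of them $\partial\eta_t/\partial\alpha$ is exponentially large. By (7) so is $K_n$, and (A2) fails. Thus invertibility of $\theta^\circ$ excludes only one further case, that of roots on the unit circle. We do not treat that case.

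## 4. Examples

We check that (A1) and (A2) can be met. Neither example has covariates.

Consider first the logit link, which BBP use. Here $G'=-\mu/\log(1-\mu)\in(0,1)$ and $G''=(1-\mu)G'-G'^2$, so $N_t$ is bounded. The identity $1-y_t^\varphi=(1-\mu_t^\varphi)^{\exp\varepsilon_t}$ implies $y_t^\varphi\ge\min(1,e^{\varepsilon_t})\mu_t^\varphi$. Together these give
$$|g(y_t)|\le C(1+|\varepsilon_t|+e^{\varepsilon_t})(1+|\eta_t|).$$
In a KARMA$(1,0)$ model with $|\phi_1^\circ|$ small, the Markov chain $u_t=g(y_t)$ therefore satisfies $\mathbb E(u_t^8\mid u_{t-1})\le C+u_{t-1}^8/2$. It also has a positive continuous transition density. Such a chain has an invariant law with a finite eighth moment, and it obeys the strong law from any initial state (Meyn and Tweedie, 2009, Chapters 14 and 17). This gives (A1) and the convergence of $K_n/n$. The limit is positive definite because $\mathcal I$ is positive definite and the invariant law is not degenerate.

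Consider next the link $g=T$, with $\varphi^\circ=1$. Then $G$ is the identity and $r_t=\varepsilon_t$, so (3) is a linear ARMA model with i.i.d. errors. Suppose it is stationary, causal and invertible, with polynomials of exact degrees $p$ and $q$. The ergodic theorem gives (A1) and the convergence of $K_n/n$. The limit is positive definite because the coordinates of $Z_t$ are linearly independent.

## 5. Conclusions

We have proved both assertions of the theorem of BBP under hypotheses that KARMA processes can satisfy. The argument allows unbounded regressors, requires neither stationarity nor causality, and yields an almost sure rate. It does not determine all the parameter values for which (A1) and (A2) hold.

## Appendix A. Lemma 1

Let $h(\nu,\nu_0)^2=\int(\sqrt{f_\nu}-\sqrt{f_{\nu_0}})^2$ be the squared Hellinger distance.

*Let $\Phi\subset(0,\infty)$ be a compact interval, let $\nu,\nu_0\in\mathbb R\times\Phi$, and write $\varepsilon_0=\varepsilon(y;\nu_0)$. There is $C\geq1$, depending only on $\Phi$, such that the following hold with $Q(x)=C(1+x^2)(1+e^{Cx})$.*

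*(i) If $|\zeta-\zeta_0|\le1$, then $|\partial\log f_\nu(y)|+|\partial^2\log f_\nu(y)|\le Q(\varepsilon_0)$.*

*(ii) $\big|\partial\sqrt{f_\nu(y)/f_{\nu_0}(y)}\big|\le Ck(\varepsilon_0)^{-1/2}$.*

*(iii) Under $f_\nu$, the vector $\partial\log f_\nu$ has mean zero and covariance $\mathcal I(\nu)=-\mathbb E\,\partial^2\log f_\nu$. This matrix is bounded, continuous and positive definite.*

*(iv) For each $M$ there is $C_M$ such that $|\nu-\nu_0|\le C_M\,h(\nu,\nu_0)$ whenever $|\zeta|,|\zeta_0|\le M$.*

**Proof.** For $0<v<1$, put
$$\lambda(v)=\frac{\log v}{1-v},\qquad a(v)=\frac{v\log v}{(1-v)\log(1-v)}>0,\qquad A=\log a .$$
Then $T_\varphi'(y)=-a(y^\varphi)/(y\log y)$ and $\partial_\varphi T_\varphi(y)=-a(y^\varphi)/\varphi$. Let a dot denote the operator $v\log v\,\frac d{dv}$, which acts as $\varphi\partial_\varphi$ on functions of $v=y^\varphi$. Differentiating,
$$\dot A=1+\lambda+a,\qquad\ddot A=(1+a)(\lambda+a)+v\lambda^2 .$$
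As $v\to0$, we have $a\sim-\lambda\sim-\log v$ and $\lambda+a=O(v|\log v|)$. As $v\to1$, we have $1+\lambda=O(1-v)$ and $a\sim-1/\log(1-v)$. Hence $\dot A$, $\ddot A$ and $\dot A/a$ are bounded.

Let $D(\zeta,\varphi)=T_\varphi'(\mu)/T'(\mu)=a(\mu^\varphi)/a(\mu)$. Then $D(\zeta,1)=1$ and
$$\varphi\partial_\varphi\log D=\dot A(\mu^\varphi),\qquad(\varphi\partial_\varphi)^2\log D=\ddot A(\mu^\varphi),\qquad\partial_\zeta\log D=\frac{\dot A}{a}(\mu)-D\,\frac{\dot A}{a}(\mu^\varphi).$$
So $\log D$ and these three derivatives are bounded on $\mathbb R\times\Phi$. Now
$$\varepsilon=\int_\zeta^{T(y)}D(x,\varphi)\,dx,\qquad f_\nu(y)=T'(y)\,D(T(y),\varphi)\,k(\varepsilon).\tag{9}$$
The first two derivatives of $\varepsilon$ in $\nu$ are thus at most $C(1+|\varepsilon|)$, and therefore
$$|\partial\log f_\nu|+|\partial^2\log f_\nu|\le C(1+\varepsilon^2)(1+e^\varepsilon).\tag{10}$$

If $|\zeta-\zeta_0|\le1$, then (9) gives $|\varepsilon-\kappa\varepsilon_0|\le C$ for some $\kappa\in(0,C]$, and (i) follows from (10). Part (ii) follows from (9) and (10), because $(1+x^2)(1+e^x)\sqrt{k(x)}$ is bounded.

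For (iii), the same two formulas bound $f_\nu(y)$ and its first two derivatives in $\nu$ by $CT'(y)e^{-c|T(y)-\zeta|}$. We may thus differentiate $\int f_\nu=1$ twice under the integral sign, and $\mathcal I$ is bounded and continuous. If $d^\top\mathcal I(\nu)d=0$, then $d^\top\partial F_\nu(y)=0$ for all $y$, that is, $d^\top\partial\varepsilon=0$. But
$$\partial\varepsilon=\Big(-D(\zeta,\varphi),\ \frac{a(\mu^\varphi)-a(y^\varphi)}{\varphi}\Big)\tag{11}$$
and $a$ is not constant, so $d=0$.

For (iv), write $h=h(\nu,\nu_0)$. The Cauchy–Schwarz inequality gives $|F_\nu-F_{\nu_0}|\le h$. Since $F_\nu(\mu)=F_{\nu_0}(\mu_0)=1/2$, compactness yields
$$h\ge|F_{\nu_0}(\mu)-F_{\nu_0}(\mu_0)|\ge c|\zeta-\zeta_0|.$$
Because $a(v)\to\infty$ as $v\to0$, (11) provides a point $y_*$ with $\partial_\varphi F_\nu(y_*)\le-c$ throughout $[-M,M]\times\Phi$. Hence
$$c|\varphi-\varphi_0|\le|F_{(\zeta,\varphi)}(y_*)-F_{(\zeta,\varphi_0)}(y_*)|\le h+C|\zeta-\zeta_0|.\qquad\square$$

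## Appendix B. Lemma 2

Here and in Appendix C we use two standard facts about adapted random vectors $X_t$ with $\mathbb E(X_t\mid\mathscr F_{t-1})=0$ (Hall and Heyde, 1980, Theorem 2.18 and Corollary 3.1).

**(M1)** If $\sum\mathbb E(|X_t|^2\mid\mathscr F_{t-1})=O(n)$, then $\sum X_t=o(n)$.

**(M2)** If $n^{-1}\sum\mathbb E(X_tX_t^\top\mid\mathscr F_{t-1})\to J$ and $n^{-2}\sum\mathbb E(|X_t|^4\mid\mathscr F_{t-1})\to0$ in probability, with $J$ non-random, then $n^{-1/2}\sum X_t\xrightarrow{\mathcal D}\mathcal N(0,J)$.

Finite conditional moments are enough for both. Indeed, one may replace $X_t$ by zero when its conditional variance exceeds a constant $c_t$, chosen so that this has probability at most $2^{-t}$. Almost surely, only finitely many terms change.

Put $h_t(\gamma)=h(\nu_t(\gamma),\nu_t)$ and $H_n(\gamma)=\sum h_t(\gamma)^2$.

*Under (A1) and (A2), almost surely,*
$$\liminf_{n\to\infty}\ \inf_{\gamma\in\Gamma\setminus\{\gamma^\circ\}}\frac{H_n(\gamma)}{n|\gamma-\gamma^\circ|^2}>0 .$$

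**Proof.** Since $\mu_t$ is the conditional median, $\operatorname{sign}(r_t)$ has conditional mean zero. If $m\ge1$, then $\sum r_t^2=O(n)$ by (8). So (M1) gives, for all integers $i\ge1$ and $l$,
$$\sum\operatorname{sign}(r_t)\,\big(1,\ x_{t+l}^\top,\ r_{t-i}\big)=o(n),\tag{12}$$
where the finitely many undefined terms are omitted. Next, (9) gives $\min(1,|\varepsilon_t|)\le CN_t|r_t|$. By the Cauchy–Schwarz inequality and the strong law for the $\varepsilon_t$,
$$\liminf n^{-1}\sum|r_t|>0.\tag{13}$$

Fix a sample point at which (8), (13) and, if $m\geq1$, (12) hold. Suppose the lemma fails there. Along a subsequence of values of $n$ we then have points $\gamma^{(n)}$ with
$$\delta_n=|\gamma^{(n)}-\gamma^\circ|>0,\qquad H_n(\gamma^{(n)})=o(n\delta_n^2),\qquad\gamma^{(n)}\to\gamma^*,\qquad(\gamma^{(n)}-\gamma^\circ)/\delta_n\to d,$$
where $|d|=1$. All limits below are taken along this subsequence.

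Apply Lemma 1(iv) when $V_t\le M$, and (5) otherwise. This gives, with a new constant $C_M$,
$$e_t(\gamma^{(n)})^2+(\varphi^{(n)}-\varphi^\circ)^2\le C_M\,h_t(\gamma^{(n)})^2+C\delta_n^2V_t^4/M^2 .$$
Sum over $t$, divide by $n\delta_n^2$, and let first $n$ and then $M$ tend to infinity. We obtain $d_\varphi=0$ and $\sum e_t(\gamma^{(n)})^2=o(n\delta_n^2)$. By (4) and $\sum|Z_t|^2=O(n)$,
$$\sum\Xi_t(d,\phi^*)^2=o(n).\tag{14}$$

Let $P=d_\phi\theta^\circ+d_\theta\phi^\circ$, a polynomial in $z$. By (3), for $t>2m$,
$$\phi^\circ(B)\,\Xi_t(d,\phi^*)=P(B)r_t+\text{a fixed linear function of }(1,x_t,\dots,x_{t-2p}).$$
Suppose that $P\neq0$, which forces $m\ge1$, and let $P_jz^j$ be its lowest term. Multiply the last display by $\operatorname{sign}(r_{t-j})$ and sum over $t$. The left side is $o(n)$ by (14). The right side is $P_j\sum|r_t|+o(n)$ by (12). This contradicts (13), so $P=0$.

Since $\phi^\circ$ and $\theta^\circ$ are coprime, it follows that $d_\phi=R\phi^\circ$ and $d_\theta=-R\theta^\circ$ for some polynomial $R$. We now choose a vector $\bar d\neq0$ with $\bar d_\varphi=0$.

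- If $R=0$, then $d_\phi=d_\theta=0$, and so $\phi^*=\phi^\circ$. Take $\bar d=d$. The sequence $\Xi_t(\bar d,\phi^\circ)$ is non-random and satisfies (14).
- If $R\ne0$, take $\bar d=(-R(1)\alpha^\circ,0,d_\phi,d_\theta,0)$. By (3), $\Xi_t(\bar d,\phi^\circ)=0$ for all large $t$.

Keep $\bar d$ and the subsequence fixed. In both cases, $\sum\Xi_t(\bar d,\phi^\circ)^2=o(n)$ holds at *every* sample point.

Let $v_t=\bar d^\top\nabla\eta_t(\gamma^\circ)$. Differentiating (4) gives $\theta^\circ(B)v_t=\Xi_t(\bar d,\phi^\circ)$, so $\sum v_t^2=o(n)$ by invertibility. Finally, by (5), (7) and (8), almost surely,
$$\bar d^\top K_n\bar d\le C\sum N_t^2v_t^2\le C\Big(\sum W_t^4\Big)^{1/2}\Big(\sum v_t^2\Big)^{1/2}=o(n).$$
This contradicts (A2). $\square$

## Appendix C. Proof of Theorem 3.1

**Consistency.** Put
$$R_t(\gamma)=\sqrt{\frac{f_{\nu_t(\gamma)}(y_t)}{f_{\nu_t}(y_t)}},\qquad S_n(\gamma)=\sum\log\frac{1+R_t(\gamma)}2 .$$
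Since $(1+R)/2\ge\sqrt R$, we have $S_n(\gamma)\ge\frac14[L_n(\gamma)-L_n(\gamma^\circ)]$. In particular, $S_n(\widehat\gamma_n)\ge0$. On the other hand,
$$\mathbb E\Big[\frac{1+R_t(\gamma)}2\,\Big|\,\mathscr F_{t-1}\Big]=1-\frac{h_t(\gamma)^2}4\le e^{-h_t(\gamma)^2/4},$$
so that $\mathbb E\exp\{S_n(\gamma)+H_n(\gamma)/4\}\le1$ for each fixed $\gamma$.

Choose an $n^{-2}$-net $\Gamma_n\subset\Gamma$ with at most $Cn^{2s}$ points. By Markov's inequality, the bound
$$\max_{\Gamma_n}\,(S_n+H_n/4)\le(2s+2)\log n$$
fails with probability at most $Cn^{-2}$. By the Borel–Cantelli lemma, it holds almost surely for all large $n$.

By Lemma 1(ii), (6) and (8), the Lipschitz constant of $S_n$ is at most $C\sum W_t\,k(\varepsilon_t)^{-1/2}=O(n^{5/4})$. A point $\gamma'_n\in\Gamma_n$ nearest to $\widehat\gamma_n$ therefore satisfies $S_n(\gamma_n')\ge-O(1)$, and hence $H_n(\gamma_n')=O(\log n)$. Lemma 2 gives $|\gamma_n'-\gamma^\circ|=O(\sqrt{\log n/n})$, and the same bound follows for $\widehat\gamma_n$.

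**Normality.** Let $\mathcal B_n$ be the closed ball of radius $n^{-1/3}$ about $\gamma^\circ$. For large $n$, it is interior to $\Gamma$ and contains $\widehat\gamma_n$, so $U_n(\widehat\gamma_n)=0$. By (6) and (8), $|\nu_t(\gamma)-\nu_t|=O(n^{-1/12})$ uniformly over $t\le n$ and $\gamma\in\mathcal B_n$. Lemma 1(i) thus gives, at $\gamma^\circ$ always and on $\mathcal B_n$ for large $n$,
$$|\nabla\ell_t|\le CW_tQ_t,\qquad|\nabla^2\ell_t|\le CW_t^2Q_t,\qquad Q_t=Q(\varepsilon_t).\tag{15}$$
The variable $Q_t$ is independent of $\mathscr F_{t-1}$ and has all moments. By (7), (8) and (A2), facts (M2) and (M1) yield
$$n^{-1/2}U_n(\gamma^\circ)\xrightarrow{\mathcal D}\mathcal N_s(0,J),\qquad\nabla^2L_n(\gamma^\circ)+K_n=o(n).\tag{16}$$

Let $\omega_{t,n}=\sup_{\mathcal B_n}|\nabla^2\ell_t(\gamma)-\nabla^2\ell_t(\gamma^\circ)|$. The matrix $\nabla^2\ell_t(\gamma)$ is a continuous function, the same for all $t$, of $y_t$, $\varphi$, $\eta_t(\gamma)$, $\nabla\eta_t(\gamma)$ and $\nabla^2\eta_t(\gamma)$.

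If $W_t^2Q_t\le M$, then $V_t$ and $\varepsilon_t$ are bounded, so $y_t$ lies in a compact subset of $(0,1)$ determined by $M$. By (5) and uniform continuity, $\omega_{t,n}\to0$ uniformly over such $t$. For the remaining $t$, (15) gives
$$\omega_{t,n}\le CM^{-1/2}(W_t^2Q_t)^{3/2}\le CM^{-1/2}(W_t^4+Q_t^6).$$
As $\sum(W_t^4+Q_t^6)=O(n)$ and $M$ is arbitrary, $\sum\omega_{t,n}=o(n)$. Integrating $\nabla^2L_n$ along the segment from $\gamma^\circ$ to $\widehat\gamma_n$, we obtain
$$U_n(\gamma^\circ)-U_n(\widehat\gamma_n)=\{K_n+o(n)\}(\widehat\gamma_n-\gamma^\circ).$$
Both limits in the theorem now follow from (16), (A2) and Slutsky's lemma.

**Starting values.** The argument used only two properties of the estimator: $S_n(\widehat\gamma_n)\ge-O(1)$ and, once it lies in $\mathcal B_n$, $U_n(\widehat\gamma_n)=O(1)$. We check both for the likelihood started from zero, which we mark with a tilde. In $\tilde S_n$, only the numerators of the $R_t$ are changed.

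The difference $\tilde\eta_t(\gamma)-\eta_t(\gamma)$ solves the homogeneous version of (4), with initial values free of $\gamma$. Hence it and its gradient are $O(\rho^t)$ uniformly on $\Gamma$. Consequently $\tilde\nu_t(\gamma)-\nu_t(\gamma)$ and its gradient are $O(\rho^tW_t)$.

The sequences $W_t$, $Q_t$ and $k(\varepsilon_t)^{-1/2}$ are all $O(t)$, so their products are summable against $\rho^t$. Any fixed number of initial terms is bounded on $\Gamma$ by continuity. Parts (i) and (ii) of Lemma 1 therefore give
$$\sup_\Gamma|\tilde S_n-S_n|+|\tilde L_n(\gamma^\circ)-L_n(\gamma^\circ)|+\sup_{\mathcal B_n}|\tilde U_n-U_n|=O(1).$$
If $\tilde\gamma_n$ maximizes $\tilde L_n$, then
$$S_n(\tilde\gamma_n)\ge\tfrac14\big[\tilde L_n(\tilde\gamma_n)-L_n(\gamma^\circ)\big]-O(1)\ge-O(1).$$
So $\tilde\gamma_n\in\mathcal B_n$ for large $n$, and $\tilde U_n(\tilde\gamma_n)=0$ gives $U_n(\tilde\gamma_n)=O(1)$. $\square$
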